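# The Computational Threshold of Collective Inference with Symmetric Clique Potentials

Claude

*Autonomous unpublished manuscript*

**Abstract**

Collective extraction models couple many chain MRFs through overlapping cliques whose potentials depend only on label counts. We locate the computational threshold of marginal inference in these models when the cliques are large. The result covers every fixed number of labels and every smooth symmetric potential, associative or not.

The threshold is the point at which the variational objective of the cluster graph stops being concave. Below it, a Gibbs sampler that resamples one sentence at a time has a constant spectral gap as soon as the cliques exceed a constant size, however they overlap. Above it, approximating the partition function within an exponential factor is NP-hard. For arbitrary chains that meet at most $L$ cliques with potential $U$, the criterion is concavity of $H+LU$, where $H$ is the entropy. For associative SUM potentials we also give a sharp condition that holds for all clique sizes and any number of labels.

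**Keywords:** graphical models, collective inference, clique potentials, Gibbs sampling, computational thresholds

## 1. Introduction

An extraction system labels each sentence with a chain MRF, and it does better if repeated words are encouraged to take the same label (Sutton and McCallum, 2004; Finkel et al., 2005). Gupta, Sarawagi and Diwan (2010) unified such models as chains coupled by *symmetric clique potentials*. They designed algorithms for a single clique and combined them by message passing on a cluster graph. Their guarantees concern one clique at a time. For the coupled model they proved that the MAP problem is NP-hard with two labels.

This leaves open the question behind the framework. Each chain is easy, and for a fixed label set so is each clique. When is the coupled model easy? We answer this for *marginal* inference: sampling labelings, estimating marginals and estimating the partition function. These are the tasks needed for likelihood training and for minimizing the expected number of token errors.

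The usual tools do not locate the answer. Tree recursions give sharp thresholds for pairwise models with two labels, and our models are neither pairwise nor binary. Dobrushin-type conditions take the worst case for each pair of sentences separately and ignore signs. The mean-field approximation is guaranteed only up to an error in $\log Z$ proportional to the size of the corpus, unless the cliques grow with it.

### 1.1 Contributions

We associate with each model an *index* $\Lambda$. It is at most one exactly when the model's variational objective is concave for all vertex potentials.

- Sentence-level Gibbs sampling has spectral gap at least $1-\Lambda-O(n^{-1/2})$, where $n$ is the smallest clique size (Theorem 6). The bound holds model by model and does not depend on the number of sentences.
- A single model with a non-concave objective makes its whole family NP-hard (Theorem 8).
- Hence every smooth family has a sharp threshold at index one (Theorem 3). We compute it for arbitrary chains with any smooth potential, and for the Potts potential with any family of chains (Theorems 4 and 5).
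- For associative SUM potentials we remove the restrictions on clique size and label count, under a condition that is best possible and includes its boundary (Theorem 7).

Thus, for large cliques and away from the critical value, no efficient algorithm handles a family on which the variational problem is non-convex, unless NP = RP. Where it is convex, Gibbs sampling removes the variational error altogether.

### 1.2 Outline

Section 2 defines the model. Section 3 introduces the index and states the main theorem, and Section 4 evaluates the index for specific potentials. Section 5 analyzes the sampler and Section 6 gives the hardness result. Sections 7 and 8 discuss related work and open questions.

## 2. Collective Inference with MRFs

There are $m$ labels. Let $\Delta$ be the simplex of distributions on them, with vertices $e_1,\dots,e_m$. Sentence $k\in\{1,\dots,N\}$ has a labeling $y^k$ of weight

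$$p_k(y^k)=\exp\Big(\sum_i\psi_{ki}(y^k_i)+\sum_i\phi_{ki}(y^k_{i-1},y^k_i)\Big),$$

with finite vertex potentials $\psi$ and edge potentials $\phi$.

The cliques $t=1,\dots,T$ are disjoint sets of tokens. As in Gupta et al. (2010), a clique contains at most one token of each sentence. We write $k\in t$ if it contains one, and $y_{kt}$ for that token's label. Each sentence meets at most $L$ cliques.

Clique $t$ has size $n_t$ and normalized histogram $q_t(y)=n_t^{-1}\sum_{k\in t}e_{y_{kt}}$. A symmetric potential is a function of this histogram, and we write it as $n_tU_t(q_t)$. The collective model is

$$P(y)=\frac1Z\prod_kp_k(y^k)\,\exp\Big(\sum_tn_tU_t(q_t(y))\Big).$$

Throughout, $n=\min_tn_t$.

**Definition 1 (Family)** *A family is given by $m$, a bound $L\ge2$, a set $\Phi$ of $m\times m$ matrices that contains a neighborhood of zero, and a finite set $\mathcal U$ of Lipschitz functions on $\Delta$. Its models have edge potentials in $\Phi$ and $U_t\in\mathcal U$. Their sentences, cliques and vertex potentials are otherwise arbitrary. The family is smooth if each $U\in\mathcal U$ is $C^3$ on a neighborhood of $\Delta$.*

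Vertex potentials are unrestricted because they carry the observed data. Except in Appendix A, constants in $O(\cdot)$ depend only on $m$, $L$ and bounds on the $U_t$ and their derivatives. Algorithms are assumed to be able to evaluate the potentials. An FPRAS is a randomized algorithm that estimates $Z$ within a factor $1\pm\delta$ in time polynomial in the input size and $1/\delta$.

## 3. The Variational Objective of the Cluster Graph

The cluster graph has one cluster per sentence and one per clique. Give each sentence a distribution $\mu_k$ over its labelings, and put $q_t(\mu)=n_t^{-1}\sum_{k\in t}\mathbb E_{\mu_k}e_{y_{kt}}$. For $q\in\Delta^T$ define

$$S(q)=\max_{\mu:\,q(\mu)=q}\ \sum_k\big(H(\mu_k)+\mathbb E_{\mu_k}\log p_k\big),\qquad \Psi(q)=S(q)+\sum_tn_tU_t(q_t).$$

This is the structured mean-field objective. It treats each chain exactly and each clique through its mean histogram. A *tilt* of sentence $k$ is a distribution obtained from $p_k$ by changing its vertex potentials and normalizing.

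We use the following standard facts on exponential families (Wainwright and Jordan, 2008, Chapter 3).

- $S$ is continuous and concave. It is smooth in the interior of $\Delta^T$ and has infinite inward slope at the boundary.
- At an interior point $q$, the maximizing $\mu_k$ are the tilts obtained by adding a vector $\theta_t(q)\in\mathbb R^m$ to the vertex potential of every token of clique $t$.
- The vectors $\theta_t(q)$ are unique up to additive constants, and they determine $q$. The derivative of $S$ in a direction $z$ is $-\sum_tn_t\langle\theta_t(q),z_t\rangle$.

So the stationary points of $\Psi$ are the fixed points of a message passing scheme in which chains send marginals and cliques return $\nabla U_t(q_t)$.

**Claim 3.1** $|\log Z-\max\Psi|=O(N/\sqrt n)$.

**Proof** Fix an attainable value $q$ of the histograms. Let $\nu$ be proportional to $\prod_kp_k$ on the labelings that attain it. The logarithm of their total chain weight is $H(\nu)+\mathbb E_\nu\sum_k\log p_k$, which is at most $S(q)$ by subadditivity of entropy. There are at most $\prod_t(n_t+1)^m$ values of $q$.

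Conversely, apply the Gibbs variational principle to a product distribution attaining $\max\Psi$. Under it, $\mathbb E|q_t(y)-q_t(\mu)|_1\le\sqrt{m/n_t}$. Both errors are $O(\sum_t\sqrt{n_t})$, and $\sum_t\sqrt{n_t}\le LN/\sqrt n$. ■

**Definition 2 (Index)** *For a model with smooth potentials, the index $\Lambda$ is the least non-negative number such that, for all tilts $\mu_k$ and all functions $f_k(y^k)$,*

$$\sum_t\frac1{n_t}\nabla^2U_t(q_t(\mu))[z_t,z_t]\le\Lambda\sum_k\operatorname{Var}_{\mu_k}f_k,\qquad z_t=\sum_{k\in t}\operatorname{Cov}_{\mu_k}(f_k,e_{y_{kt}}).\tag{1}$$

*The index $\Lambda^*$ of a smooth family is the supremum of $\Lambda$ over its models.*

**Claim 3.2** *$\Lambda\le1$ if and only if $\Psi$ is concave for every choice of vertex potentials.*

**Proof** Use the counts $(n_tq_t)_t$ as coordinates. Consider an interior point with maximizing tilts $\mu$. The Hessian of $S$ there is $-\Sigma^{-1}$ on the tangent space, where $\Sigma$ is the covariance of the counts under $\prod_k\mu_k$.

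By least squares, $z^\top\Sigma^{-1}z$ is the minimum of $\sum_k\operatorname{Var}f_k$ over those $f$ that produce $z$ in Equation 1. The left side of Equation 1 is the Hessian of the clique terms. So the Hessian of $\Psi$ is negative semidefinite exactly when Equation 1 holds at $\mu$ with constant one. Finally, every collection of tilts is the maximizing one for suitable vertex potentials. ■

We can now state the main result.

**Theorem 3** *Fix a smooth family.*

1. *If $\Lambda^*<1$, there is a constant $n_0$ with the following property. On every model with $n\ge n_0$, sentence-level Gibbs sampling reaches total variation distance $\delta$ in $O(N(N+\log(1/\delta))/(1-\Lambda^*))$ updates, and $Z$ has an FPRAS.*
2. *If $\Lambda^*>1$, there is $c>0$ such that, for every $n_0$, it is NP-hard to approximate $\log Z$ within $\pm cN$ on models with $n\ge n_0$.*

**Proof** Part 1 follows from Theorem 6 and Section 5.1. Part 2 follows from Claim 3.2 and Theorem 8. ■

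Multiplying the clique potentials by a weight $w>0$ multiplies the index by $w$. The critical weight is therefore exactly $1/\Lambda^*$.

## 4. Symmetric Clique Potentials

Table 1 lists the thresholds for several potentials on a clique of size $n$ with label counts $c_a$.

| Potential | Form | Edges | FPRAS | NP-hard |
|---|---|---|---|---|
| Any smooth | $nU(q)$ | arbitrary | $L\lambda(U)<1$ | $L\lambda(U)>1$ |
| Potts | $\frac wn\sum_ac_a^2$ | entries in $[-\beta,\beta]$ | $w\chi_{L,\beta}<1$ | $w\chi_{L,\beta}>1$ |
| Makespan | $w\max_ac_a$ | any $\Phi$ | $w=0$ | $w>0$ |
| Log-factorial | $w\sum_a\log c_a!$ | arbitrary | $Lw\le1$ | $Lw>1$ |

Table 1: Thresholds for $w\ge0$. The algorithms in the first two rows need $n\ge n_0$. The last row holds for all clique sizes and allows clamped tokens.

### 4.1 Arbitrary Chains

Define the *strength* of a potential as

$$\lambda(U)=\inf\{\lambda\ge0:\ U+\lambda H\text{ is concave on }\Delta\}.$$

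**Theorem 4** *If a smooth family allows all edge potentials, then $\Lambda^*=L\max_{U\in\mathcal U}\lambda(U)$.*

**Proof** Let $\lambda$ be the maximum. Write $z_{kt}$ for the summands of $z_t$ and $\mu_{kt}$ for the law of $y_{kt}$. By the definition of strength and Cauchy–Schwarz,

$$\frac1{n_t}\nabla^2U_t(q_t)[z_t,z_t]\le\lambda\sum_a\frac{z_t(a)^2}{n_tq_t(a)}\le\lambda\sum_{k\in t}\sum_a\frac{z_{kt}(a)^2}{\mu_{kt}(a)}=\lambda\sum_{k\in t}\operatorname{Var}\mathbb E[f_k\mid y_{kt}].$$

Summing over $t$ gives $\Lambda^*\le L\lambda$.

For the converse, suppose $H+LwU$ is not concave. Take one sentence of $L$ tokens, each alone in a clique with potential $wU$. Give every edge the potential $-B\,\mathbf 1[a\ne b]$. As $B\to\infty$, $\Psi(q,\dots,q)$ tends pointwise to $H(q)+LwU(q)$. So $\Psi$ is not concave for large $B$, and Claim 3.2 gives $w\Lambda^*>1$. This holds whenever $wL\lambda(U)>1$. ■

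### 4.2 Potts Potentials

Let $\chi_{L,\beta}$ be the largest eigenvalue of the $L\times L$ matrix with entries $(\tanh\beta)^{|i-j|}$. It tends to $e^{2\beta}$ as $L\to\infty$, and to $L$ as $\beta\to\infty$.

**Theorem 5** *Let $U(q)=w|q|_2^2$ with $w>0$. For any $\Phi$,*

$$\Lambda^*=2w\sup\lambda_{\max}(\operatorname{Cov}X),$$

*where $X$ lists the label indicators of at most $L$ tokens of one tilted sentence. If $\Phi$ consists of all matrices with entries in $[-\beta,\beta]$, then $\Lambda^*=w\chi_{L,\beta}$.*

**Proof** We have $|z_t|_2^2/n_t\le\sum_{k\in t}|z_{kt}|_2^2$, with equality in models of one sentence. Also $\sup_f|\operatorname{Cov}(f,X)|_2^2/\operatorname{Var}f=\lambda_{\max}(\operatorname{Cov}X)$. This proves the first formula.

For the second, consider the transition matrix across an edge, in either direction. The likelihood ratio of two rows varies by a factor of at most $e^{4\beta}$, so their total variation distance is at most $\tanh\beta$. Hence the maximal correlation of adjacent labels is at most $\tanh\beta$. By the Markov property it is at most $(\tanh\beta)^d$ at distance $d$.

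A function $h$ of one label has variance at most $|h|_2^2/2$. Therefore $\lambda_{\max}(\operatorname{Cov}X)\le\chi_{L,\beta}/2$. Equality is approached by suppressing all but two labels and using the zero-field Ising chain with coupling $\beta$. ■

### 4.3 MAX and MAJORITY Potentials

The makespan $U(q)=w\max_aq(a)$ belongs to both of these classes, and the α-pass algorithm of Gupta et al. (2010) maximizes it exactly on one clique. It has a convex kink in the interior of $\Delta$. So the model with a single token already has the non-concave objective $H+U$. By Theorem 8, collective marginal inference is NP-hard for every $w>0$, even with sentences of at most two tokens and arbitrarily weak edges.

## 5. Algorithms for Collective Inference

### 5.1 Sentence-level Gibbs Sampling

```
Input: a collective model, a number of updates
Draw each y^k independently with probability proportional to p_k;
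foreach update do
    Choose a sentence k uniformly at random;
    foreach clique t that meets k, and each label a, do
        Compute the potential of t with y_kt set to a;
    end
    Resample y^k by forward-backward, using these values
        as additional vertex potentials;
end
return y;
```

Algorithm 1: Sentence-level Gibbs sampling

Let $E_k$ be conditional expectation under $P$ given all sentences except $k$. Put $Q_k=I-E_k$, $Q=\sum_kQ_k$ and $\mathcal E(g)=\sum_k\|Q_kg\|^2=\langle g,Qg\rangle$, with norms in $L^2(P)$. One update has transition operator $I-Q/N$. The *gap* is the least non-zero eigenvalue of $Q$. It is at least $\gamma$ if, for all $g$,

$$\|Qg\|^2=\mathcal E(g)+\sum_{i\ne j}\langle Q_ig,Q_jg\rangle\ \ge\ \gamma\,\mathcal E(g).\tag{2}$$

Suppose the total clique score varies over a range of at most $W$, with $W\ge1$. In a fixed family $W=O(N)$. The initial distribution has density at most $e^W$ with respect to $P$, so $O(N(W+\log(1/\delta))/\gamma)$ updates give distance $\delta$.

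To estimate $Z$, multiply the clique potentials by $j/\lceil W\rceil$ for $j=0,\dots,\lceil W\rceil$. The first model consists of independent chains. Each ratio of successive partition functions is the mean of a variable that varies by a factor of at most $e$. Our gap bounds hold for all the intermediate models, so sampling gives an FPRAS.

Both of our analyses rest on the following inequality for two variables.

**Claim 5.1** *Let $\pi=K\nu$ be the law of a pair $(x,x')$ on a finite product set, where $K>0$ and $\nu$ is a product measure, not necessarily normalized. For a function $g$ put*

$$u=g-\mathbb E_\pi[g\mid x'],\quad v=g-\mathbb E_\pi[g\mid x],\quad s=\tfrac12(u+v),\quad d=\tfrac12(u-v).$$

*Let $\Pi$ be the projection in $L^2(\nu)$ onto sums of a function of $x$ and a function of $x'$. Then*

$$\mathbb E_\pi[uv]\ge\|(I-\Pi)(Ks)\|_\nu^2-\mathbb E_\pi\big[(K-1)(s^2-d^2/K)\big].$$

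**Proof** Write $d=\alpha(x)+\alpha'(x')$, where $\alpha'$ has $\nu$-mean zero. Then $\|\alpha-\alpha'\|_\nu=\|d\|_\nu$. Under $\pi$, the function $u=s+d$ is orthogonal to $\alpha'$, and $v=s-d$ is orthogonal to $\alpha$. Hence

$$2\|d\|_\pi^2=2\langle s,\alpha-\alpha'\rangle_\pi=2\langle\Pi(Ks),\alpha-\alpha'\rangle_\nu\le\|\Pi(Ks)\|_\nu^2+\|d\|_\nu^2.$$

The right side equals $\mathbb E_\pi[Ks^2+d^2/K]-\|(I-\Pi)(Ks)\|_\nu^2$. Substitute this bound in $\mathbb E_\pi[uv]=\mathbb E_\pi[s^2+d^2]-2\|d\|_\pi^2$. ■

### 5.2 Smooth Potentials

**Theorem 6** *Every model with smooth potentials has gap at least $1-\Lambda-O(n^{-1/2})$.*

We may assume that $n$ exceeds a large constant. We will show that the cross terms in Equation 2 reproduce the Hessian in Equation 1. The difficulty is that this Hessian appears at the *current* histograms, while the index controls it at the histograms *predicted* by the conditional laws of the sentences. The two can be far apart, and $g$ may be concentrated where they are. The positive term in Claim 5.1 pays for this discrepancy.

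Fix $g$ and define

$$u_k=Q_kg,\qquad w_k=(E_ku_k^2)^{1/2},\qquad z_{kt}=E_k[u_ke_{y_{kt}}],\qquad \varepsilon_{ij}=\sum_{t\ni i,j}\frac1{n_t}.$$

Then $|z_{kt}|_1\le w_k$ and $\sum_k\|w_k\|^2=\mathcal E(g)$. Also $\varepsilon_{ij}\le L/n$ and $\sum_{j\ne i}\varepsilon_{ij}\le L$.

**Claim 5.2** *For $i\ne j$ let $\sigma_{ij}^2=\|u_i\|^2+\|u_j\|^2$. There is $r_{ij}\ge0$ such that*

$$\langle u_i,u_j\rangle\ge\tfrac12r_{ij}^2-\sum_{t\ni i,j}\frac1{n_t}\mathbb E\,\nabla^2U_t(q_t(y))[z_{it},z_{jt}]-O(\varepsilon_{ij}^2\sigma_{ij}^2),\tag{3}$$

$$\|Q_jw_i\|^2=O(r_{ij}^2+\varepsilon_{ij}^2\sigma_{ij}^2).\tag{4}$$

**Proof** Condition on all other sentences, and let $\pi$ be the law of $(x,x')=(y^i,y^j)$. We prove both statements under $\pi$ and then average, taking $r_{ij}^2$ to be the mean of the quantity $r^2$ below. Write $u=u_i$, $v=u_j$, $\varepsilon=\varepsilon_{ij}$ and $\sigma^2=\mathbb E_\pi[u^2+v^2]$.

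*Factoring $\pi$.* For a shared clique $t$, let $b_t$ be the normalized histogram of its other $n_t-2$ tokens. Put $h=e_{y_{it}}-b_t$ and $h'=e_{y_{jt}}-b_t$, so that $q_t(y)=b_t+(h+h')/n_t$. Up to a function of $x$ plus a function of $x'$, the clique score equals

$$\begin{aligned}J_t&=n_t\Big[U_t\big(b_t+\tfrac{h+h'}{n_t}\big)-U_t\big(b_t+\tfrac h{n_t}\big)-U_t\big(b_t+\tfrac{h'}{n_t}\big)+U_t(b_t)\Big]\\&=\frac1{n_t}\nabla^2U_t(b_t)[h,h']+O(n_t^{-2}).\end{aligned}$$

Thus $\pi=K\nu$ for a product probability $\nu$, with $\log K=\sum_tJ_t+\text{const}$ and $K=1+O(\varepsilon)$. In particular, norms under $\pi$ and $\nu$ agree up to a constant factor.

*Decomposing $g$.* Write $g=\text{const}+G_1(x)+G_2(x')+G_{12}$, where $G_1$ and $G_2$ have $\nu$-mean zero and $G_{12}=(I-\Pi)g$. Put $r=\|G_{12}\|_\nu$. We have

$$u=G_1+G_{12}+\mathbb E_\nu[u\mid x'].$$

Since $\mathbb E_\nu[Ku\mid x']=0$, the last term has norm $O(\varepsilon\sigma)$. The same argument applies to $v$. So $G_1$, $G_2$ and $G_{12}$ have norm $O(\sigma)$, and

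$$\|u-G_1\|_\nu,\ \|v-G_2\|_\nu\le r+O(\varepsilon\sigma).\tag{5}$$

Let $\zeta_t=\mathbb E_\nu[G_1e_{y_{it}}]$ and $\zeta'_t=\mathbb E_\nu[G_2e_{y_{jt}}]$. The conditional laws of $\pi$ have density $1+O(\varepsilon)$ with respect to the marginals of $\nu$. Equation 5 therefore gives

$$\|z_{it}-\zeta_t\|_\pi,\quad\|z_{jt}-\zeta'_t\|_\pi,\quad\big\|\,w_i-\|G_1\|_\nu\big\|_\pi\ =\ O(r+\varepsilon\sigma).\tag{6}$$

The last bound proves Equation 4, because $Q_j$ is a contraction that annihilates constants.

*Applying Claim 5.1.* Since $(I-\Pi)s=G_{12}$, the positive term is at least $r^2-O(\varepsilon r\sigma)$. Up to errors $O(\varepsilon r\sigma+\varepsilon^2\sigma^2)$, the subtracted term equals each of the following in turn:

$$\mathbb E_\nu[uv\log K],\qquad\mathbb E_\nu[G_1G_2\log K],\qquad\sum_t\frac{\nabla^2U_t(b_t)[\zeta_t,\zeta'_t]}{n_t},\qquad\sum_t\frac{\mathbb E_\pi\nabla^2U_t(q_t(y))[z_{it},z_{jt}]}{n_t}.$$

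The four steps use, respectively, $s^2-d^2=uv$, Equation 5, the expansion of $J_t$, and Equation 6 with $|q_t(y)-b_t|_1=O(1/n_t)$. Finally, an error $O(\varepsilon r\sigma)$ is at most $r^2/2+O(\varepsilon^2\sigma^2)$. ■

Let $\bar q_t=n_t^{-1}\sum_{k\in t}E_ke_{y_{kt}}$ be the predicted histogram. The next claim says that a function concentrated where $q_t$ and $\bar q_t$ disagree must have a large Dirichlet form.

**Claim 5.3** *For every function $w$ and every clique $t$,*

$$\mathbb E\big[|q_t(y)-\bar q_t|_1\,w^2\big]=O(n^{-1/2})\big(\|w\|^2+\mathcal E(w)\big).$$

**Proof** Let $X$ be coordinate $a$ of $q_t(y)-\bar q_t$. Then $X=n_t^{-1}\sum_{j\in t}\xi_j$, where $\xi_j=Q_j\mathbf 1[y_{jt}=a]$. These satisfy $|\xi_j|\le1$ and $E_j\xi_j=0$.

Changing sentence $j$ changes $q_t(y)$ by $O(1/n)$. By the factorization above, it changes the conditional law of any other sentence by a factor $1+O(1/n)$. Thus $X_j=E_jX$ satisfies $|X-X_j|\le\rho$ for some $\rho=O(1/n)$.

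The function $X_j(E_jw)^2$ does not depend on $y^j$, so it is orthogonal to $\xi_j$. Also $X_jE_jw=E_j(X_jw)$. Therefore

$$\mathbb E[\xi_jX_jw^2]=\mathbb E\big[\xi_j(Q_jw)\,X_j(w+E_jw)\big]\le2\|Q_jw\|\,\|X_jw\|.$$

Replacing $X_j$ by $X$ on both sides gives $\mathbb E[\xi_jXw^2]\le2\|Q_jw\|\|Xw\|+3\rho\|w\|^2$. Averaging over $j\in t$,

$$\|Xw\|^2\le2\|Xw\|\sqrt{\mathcal E(w)/n_t}+3\rho\|w\|^2.$$

Hence $\|Xw\|^2\le4\mathcal E(w)/n_t+6\rho\|w\|^2$. Now use $\mathbb E[|X|w^2]\le\|Xw\|\|w\|$ and sum over $a$. ■

**Proof of Theorem 6** Put $\mathcal E=\mathcal E(g)$, $\mathcal R=\sum_{i\ne j}r_{ij}^2$ and $z_t=\sum_{k\in t}z_{kt}$. Sum Equation 3 over ordered pairs. Its error terms total $O(\mathcal E/n)$, and so do the missing diagonal terms $i=j$ of the Hessians. Thus

$$\|Qg\|^2\ge\mathcal E+\tfrac12\mathcal R-\mathbb E\sum_t\frac1{n_t}\nabla^2U_t(q_t(y))[z_t,z_t]-O(\mathcal E/n).$$

We now replace $q_t(y)$ by $\bar q_t$. The Hessian is Lipschitz and $|z_t|_1^2/n_t\le\sum_{k\in t}w_k^2$. By Claim 5.3 and Equation 4, the replacement costs at most

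$$O(n^{-1/2})\sum_k\big(\|w_k\|^2+\mathcal E(w_k)\big)=O(n^{-1/2})(\mathcal E+\mathcal R).$$

Fix $y$. Let $\mu_k$ be the conditional law of sentence $k$ given the others, which is a tilt. Let $f_k$ be $g$ as a function of $y^k$ with the other sentences held at $y$. Then $q_t(\mu)=\bar q_t$, $\operatorname{Var}_{\mu_k}f_k=w_k^2$, and $z_t$ is the vector in Equation 1. So the sum of Hessians at $\bar q_t$ is at most $\Lambda\sum_kw_k^2$. Taking expectations,

$$\|Qg\|^2\ge\big(1-\Lambda-O(n^{-1/2})\big)\mathcal E+\big(\tfrac12-O(n^{-1/2})\big)\mathcal R.$$

The last term is non-negative for large $n$. ■

### 5.3 SUM Potentials on Cliques of Any Size

A SUM potential has the form $\sum_af_{ta}(c_a)$, where $c_a$ is the count of label $a$. We call it associative if every $f_{ta}$ is convex. Its *discrete strength* is the least $\lambda_t\ge0$ for which every sequence $f_{ta}(c)-\lambda_t\log c!$ is concave on $\{0,\dots,n_t\}$.

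**Theorem 7** *Consider associative SUM potentials with $\sum_{t\ni k}\lambda_t\le\Lambda_0\le1$ for every sentence $k$, and let $N\ge2$. For arbitrary chain potentials, clique sizes, $m$ and $L$, the gap is at least*

$$\max\{1-\Lambda_0,\ 1/(eN\log N)\},$$

*and $Z$ has an FPRAS.*

**Proof** Let $I_{tij}$ indicate that $i,j\in t$ and $y_{it}=y_{jt}$. Put $c_{ti}=\sum_{j\ne i}I_{tij}$. Given the other sentences, the law of $(y^i,y^j)$ is a product measure times a symmetric factor $K_{ij}$. A clique with $I_{tij}=1$ contributes to $\log K_{ij}$ the second difference of $f_{t,y_{it}}$ at $c_{ti}$, which lies in $[0,\lambda_t\log(1+1/c_{ti})]$. Other cliques contribute nothing. By the weighted AM–GM inequality,

$$1\le K_{ij}\le\prod_{t:\,I_{tij}=1}\Big(1+\frac1{c_{ti}}\Big)^{\lambda_t}\le1+\sum_{t:\,I_{tij}=1}\frac{\lambda_t}{c_{ti}}.$$

Hence $\sum_{j\ne i}(K_{ij}-1)\le\Lambda_0$ at every labeling. Since $K_{ij}\ge1$, Claim 5.1 gives

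$$\langle u_i,u_j\rangle\ge-\tfrac12\mathbb E\big[(K_{ij}-1)(u_i^2+u_j^2)\big].$$

Summing yields Equation 2 with $\gamma=1-\Lambda_0$.

Next move affine terms into the vertex potentials, so that $f_{ta}(0)=f_{ta}(1)=0$. Then $0\le f_{ta}(c)\le\lambda_t\log c!$, and the total clique score lies in $[0,W]$ with $W=N\log N$. Scaling it by $1-1/W$ gives a model with gap at least $1/W$.

The ratio of the unnormalized weights of the two models lies in $[1,e]$. Variances and expected conditional variances are minima of weighted sums of squares, so the two gaps differ by a factor of at most $e$. This is the perturbation argument of Holley and Stroock (1987). Section 5.1 now gives the FPRAS. ■

The Potts potential $(w/n_t)\sum_ac_a^2$ and the entropy potential $w\sum_ac_a\log c_a$ both have discrete strength at most $2w$.

Neither gap proof uses the chain structure. Both remain valid when $y_{kt}$ is any property of the labeling $y^k$, as in Section 6 of Gupta et al. (2010), and when some tokens are clamped to fixed labels.

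## 6. Hardness Beyond the Threshold

**Theorem 8** *Suppose that some model in a family, smooth or not, has a non-concave objective $\Psi$. Then there is $c>0$ such that, for every $n_0$, it is NP-hard to approximate $\log Z$ within $\pm cN$ on models of the family with $n\ge n_0$. The hard instances use only tilted copies of that model's sentences and two-token sentences with arbitrarily weak edges.*

**Proof** See Appendix A. ■

The theorem also shows that the bound $\Lambda_0\le1$ in Theorem 7 cannot be raised. Take $f_{ta}(c)=w\log c!$ with $Lw>1$ and $L\ge2$. To a clique with $n$ free tokens add $\lfloor\eta n\rfloor$ clamped tokens of each label. By Stirling's formula, its potential is $nU_\eta(q)+O(\log n)$ up to a constant, where

$$U_\eta(q)=-w(1+m\eta)\,H\Big(\frac{q+\eta\mathbf 1}{1+m\eta}\Big).$$

This function is smooth and tends to $-wH$ as $\eta\to0$. So $H+LU_\eta$ is not concave for small $\eta$, and Theorems 3 and 4 give hardness. For large cliques the Stirling errors are negligible against $cN$.

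## 7. Related Work

### 7.1 Symmetric Potentials

The model, the cluster graph and the MAX, SUM and MAJORITY classes are those of Gupta et al. (2010). Tarlow et al. (2012) give exact marginal inference for nested count potentials on binary variables. Our cliques interact through the sentences in an arbitrary pattern.

### 7.2 Computational Thresholds

For antiferromagnetic two-spin systems, the threshold is tree uniqueness (Weitz, 2006; Sly, 2010; Sly and Sun, 2012). Liu, Mani and Pernice (2024) show obstacles to extending Weitz's reduction to more labels. Galanis, Štefankovič and Vigoda (2015) prove multi-label hardness under symmetry and non-degeneracy assumptions on the dominant phases. Boban et al. (2026) approach the threshold for colorings and antiferromagnetic Potts models of large degree.

The closest precedent is the threshold at spectral norm one for Ising models with positive semidefinite interactions. Its algorithmic side is due to Bauerschmidt and Bodineau (2019) and Eldan, Koehler and Zeitouni (2022). Its hardness side is due to Kunisky (2024) and Galanis, Kalavasis and Kandiros (2024), and Chen et al. (2024) treat the critical case. There the interaction is quadratic, so its Hessian does not depend on the labeling and the difficulty addressed by Claim 5.3 does not arise.

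Our reduction follows the pattern of these hardness results, encoding MAX-CUT in the phases of a gadget. It needs no assumption on the number or shape of the phases.

### 7.3 Bochner Inequalities and Mean-Field Systems

Equation 2 is the Bochner method of Boudou et al. (2006). Recent applications include Chen and Liu (2026), and Leake and Li (2026), whose condition uses a non-negative matrix of pairwise bounds. Equation 1 retains both the signs of the interactions and their dependence on the histogram.

Bauerschmidt, Bodineau and Dagallier (2025) derive log-Sobolev inequalities from conditions on the free energy of continuous mean-field particle systems. For constant $w$, Claim 5.3 is an approximate mean-field equation of the kind proved by Chatterjee (2007). The weighted form is what lets us combine it with the Bochner method.

## 8. Conclusions and Future Work

For large cliques with smooth symmetric potentials, collective marginal inference changes from polynomial to NP-hard exactly where the cluster-graph objective loses concavity. Sentence-level Gibbs sampling covers the whole region below the threshold.

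Several cases remain open. At $\Lambda^*=1$ the objective is still concave and approximates $\log Z$ as in Claim 3.1, but we have an FPRAS only in the setting of Theorem 7. We have not optimized $n_0$. For small cliques, Theorem 7 is sharp as a condition on strengths but need not be sharp for each individual potential. Our algorithms also do not cover potentials with concave kinks or discontinuous MAJORITY potentials.

## Appendix A. Proofs

**Claim A.1** *Let $F$ be continuous on a compact set $X\subset\mathbb R^d$. Suppose that $X$ is not convex, or that $F$ is not concave on it. Then there is an affine function $\ell\ge F$ whose contact set $\{x\in X:\ell(x)=F(x)\}$ is not convex.*

**Proof** Let $\hat F$ be the concave envelope of $F$ on $\operatorname{conv}X$. Some relative interior point $x$ of $\operatorname{conv}X$ satisfies $x\notin X$ or $F(x)<\hat F(x)$. Otherwise closedness and continuity would make $X$ convex and $F$ concave.

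Let $\ell$ support $\hat F$ at $x$. By compactness, $(x,\hat F(x))$ is a convex combination, with positive weights, of points $(x_i,F(x_i))$. The $x_i$ are contact points and $x$ is not. ■

**Proof of Theorem 8** MAX-CUT on cubic graphs is APX-hard (Alimonti and Kann, 2000). So there is $c_0>0$ such that approximating the maximum cut size $\mathrm{mc}$ of a cubic graph $(V,E)$ within $\pm c_0|V|$ is NP-hard.

Call the given model the *template*. Below, $S$, $\Psi$, $n_t$ and $\theta_t$ refer to it, and constants may depend on it. Put $C(q)=\sum_tn_tU_t(q_t)$.

*Step 1: phases.* By Claim A.1 there is an affine $\ell_1$ such that $D=\ell_1-\Psi\ge0$ has a non-convex zero set $\mathcal M$. The set $\mathcal M$ is compact. It lies in the interior of $\Delta^T$, because $C$ is Lipschitz and $S$ has infinite inward slope at the boundary.

Normalize each $\theta_t(q)$ so that $e^{\theta_t(q)}$ is a probability vector. Outside a neighborhood of $\mathcal M$, redefine it so that it is continuous on all of $\Delta^T$ and still normalized. Set

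$$A(q)=3(C-\ell_1)(q)-3\sum_tn_t\langle\theta_t(q),q_t\rangle.$$

Apply Claim A.1 to $A$ on $\mathcal M$. This gives an affine $\ell_2$ such that $D'=\ell_2-A$ is non-negative on $\mathcal M$, and its zero set $\mathcal M'$ in $\mathcal M$ has at least two points.

The fields determine $q$. So for some clique $t_0$ and label $a_0$, the probability $e^{\theta_{t_0}(q)(a_0)}$ is not constant on $\mathcal M'$. Let $\tau$ be the midpoint of its extreme values there, and put

$$\xi(a)=\mathbf 1[a=a_0]-\tau,\qquad x(q)=\langle\xi,e^{\theta_{t_0}(q)}\rangle.$$

Then $|x|\le1$. On $\mathcal M'$ the function $x$ has extreme values $\pm b$ with $b>0$, attained at points $q^\pm$.

*Step 2: the instance.* We will choose a small $\kappa\le1/2$, then a small rational $\varepsilon$, and then a large integer $M$ with $\varepsilon M$ integral.

For each $u\in V$, take $M$ copies of every template sentence. The copies of the tokens of clique $t$ form one clique $(u,t)$ with potential $U_t$.

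For each edge $uv$ and each $t$, add $\varepsilon Mn_t$ two-token sentences with one token in $(u,t)$ and one in $(v,t)$. Their edge potential is $\log K_t$, where $K_{t_0}(a,a')=1-\kappa\xi(a)\xi(a')$ and $K_t=1$ for $t\ne t_0$. These potentials lie in $\Phi$ for small $\kappa$.

Let $q_u\in\Delta^T$ list the histograms of the cliques of $u$. Add the score $-M[(1+3\varepsilon)\ell_1+\varepsilon\ell_2](q_u)$. It is affine in the histograms, so vertex potentials realize it. The instance has $N=\Theta(M|V|)$ sentences, and every clique has size at least $M$.

*Step 3: its objective.* Let $M\Gamma$ be the maximum of the instance's variational objective. By concavity of entropy, identical sentences may be given identical distributions. Let $\pi_{uv,t}$ be the distribution of a connecting sentence, and $\pi^u_{uv,t}$ its marginal at $u$. The template copies at $u$ then have mean histograms

$$q'_{u,t}=q_{u,t}+\varepsilon\Big(3q_{u,t}-\sum_{v\sim u}\pi^u_{uv,t}\Big).$$

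So $\Gamma$ is the maximum, over $(q_u)$ and $(\pi_{uv,t})$ with all $q'_u\in\Delta^T$, of

$$\sum_u\big[S(q'_u)+(1+3\varepsilon)(C-\ell_1)(q_u)-\varepsilon\ell_2(q_u)\big]+\varepsilon\sum_{uv,t}n_t\big[H(\pi_{uv,t})+\mathbb E_{\pi_{uv,t}}\log K_t\big].$$

Define $\rho_u$ by

$$S(q'_u)=S(q_u)-\sum_tn_t\langle\theta_t(q_u),q'_{u,t}-q_{u,t}\rangle+\rho_u.$$

In a fixed neighborhood of $\mathcal M$, Taylor's theorem gives $\rho_u=O(\varepsilon^2)$. Outside it, $D$ is bounded away from zero and $\rho_u\to0$ uniformly as $\varepsilon\to0$. So $|\rho_u|\le D(q_u)/2+O(\varepsilon^2)$ for small $\varepsilon$. The objective becomes

$$\begin{aligned}&\sum_u\big[-D(q_u)-\varepsilon D'(q_u)+\rho_u\big]\\&\quad+\varepsilon\sum_{uv,t}n_t\Big[H(\pi_{uv,t})+\mathbb E_{\pi_{uv,t}}\big(\log K_t(a,a')+\theta_t(q_u)(a)+\theta_t(q_v)(a')\big)\Big].\end{aligned}$$

The unconstrained maximum of the last bracket over $\pi_{uv,t}$ is $\log(1-\kappa x(q_u)x(q_v))$ for $t=t_0$, and zero for other $t$.

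*Step 4: lower bound.* Assign $q^+$ and $q^-$ to the two sides of a maximum cut, and take the maximizing $\pi_{uv,t}$. This is feasible for small $\varepsilon$, since $q^\pm$ are interior. Using $\log(1-z)\ge-z-z^2$ for $|z|\le1/2$,

$$\frac{\Gamma}{\varepsilon\kappa n_{t_0}}\ge b^2(2\,\mathrm{mc}-|E|)-O(\kappa+\varepsilon/\kappa)|V|.\tag{7}$$

*Step 5: upper bound.* Let $\bar x$ be $x$ clipped to $[-b,b]$, and let $h=|x-\bar x|$. The function $h$ is continuous and vanishes on $\mathcal M'$. A multilinear function on a cube is maximized at a corner, so

$$-\sum_{uv}x(q_u)x(q_v)\le b^2(2\,\mathrm{mc}-|E|)+3\sum_uh(q_u).$$

Together with $\log(1-z)\le-z$, this gives

$$\frac{\Gamma}{\varepsilon\kappa n_{t_0}}\le b^2(2\,\mathrm{mc}-|E|)+|V|\max_q\Big[3h-\frac{D'}{\kappa n_{t_0}}-\frac{D}{2\varepsilon\kappa n_{t_0}}\Big](q)+O(\varepsilon/\kappa)|V|.\tag{8}$$

By compactness, as $\varepsilon\to0$ the maximum tends to $\max_{\mathcal M}[3h-D'/(\kappa n_{t_0})]$. As $\kappa\to0$, this tends to $\max_{\mathcal M'}3h=0$.

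*Step 6: conclusion.* Fix $\eta>0$. Choose $\kappa$ and then $\varepsilon$, independently of the graph, so that the errors in Equations 7 and 8 are at most $\eta|V|$. Claim 3.1 gives $|\log Z-M\Gamma|=O(\sqrt M\,|V|)$. Hence for every sufficiently large $M\ge n_0$,

$$\Big|\frac{\log Z}{M\varepsilon\kappa n_{t_0}}-b^2(2\,\mathrm{mc}-|E|)\Big|\le2\eta|V|.$$

The finitely many real constants in the construction can be rounded to rationals at an arbitrarily small cost per sentence. Take $\eta=b^2c_0/4$. Since $N=\Theta(M|V|)$, an estimate of $\log Z$ within $\pm cN$ determines $\mathrm{mc}$ within $\pm c_0|V|$, for a small $c>0$ that does not depend on $M$. ■
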